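# A Sharp Lower Bound for Ratio Tests in Newton-type Active Set Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-type polyhedral active set algorithm (NPASA) of Hager and Tarzanagh chooses between a gradient projection step and a Newton-type step by testing the ratio of a local and a global stationarity measure. Two properties are stated for it. Every limit point is stationary, and only Newton-type steps are eventually taken when the iterates converge to a regular point (one with independent active constraints and strong second-order sufficiency). We show that no deterministic ratio test has both properties, even if its threshold is an arbitrary function of all earlier active sets and stationarity measures. For each such test, with sufficient decrease parameter at most $1/2$, we construct a $C^\infty$ objective on a box in $\mathbb R^8$ and a run satisfying the line search conditions. The run either has a nonstationary limit point, or converges to a regular point while spending asymptotically at least half of its iterations on gradient projection. The fraction one half is best possible. NPASA itself falls under the first case. If the threshold may use the current global measure, both properties can be obtained, provided the level set is compact and the eigenvalue tolerance of the Newton-type step is positive.

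## 1. Introduction

This paper concerns two-phase methods for the problem
$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:Ax\le b\},\tag{1.1}$$
where $f$ is twice continuously differentiable and $A$ has $m$ rows.

Each iteration of NPASA [9] is either a gradient projection (GP) step or a step of a Newton-type linearly constrained optimizer (NLCO) on the current face. The choice compares a measure $e(x)$ of stationarity on the face with a measure $E(x)$ of stationarity for (1.1). The method returns to GP when $e(x_k)\le\theta_kE(x_k)$, and it reduces the threshold at each return. Two properties are stated in [9, Theorem 3.3 and Corollary 4.1]:

- **(S)** Every limit point of the iterates is stationary.
- **(F)** If the iterates converge to a regular point, then only finitely many GP steps are taken.

Here a stationary point is *regular* if its active constraint gradients are linearly independent and the strong second-order sufficient condition holds.

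We show that (S) fails for NPASA, and that no other way of adapting the threshold to earlier values of $e$, $E$ and the active set gives both properties. Any such rule that guarantees (S) must, on some problem, use GP for asymptotically at least half of its iterations while converging to a regular point. Simply alternating the two steps guarantees (S) with exactly that fraction.

The obstruction disappears if the threshold uses the current value of $E$, and a delay of one iteration brings it back. The table summarizes our results for four thresholds. It assumes a compact level set, a sufficient decrease parameter $\delta_1\le1/2$, and an eigenvalue tolerance $\epsilon_H>0$.

| Threshold $\theta_k$ | (S) | GP steps when converging to a regular point |
|---|---|---|
| constant $\theta$ | holds | can be half of all steps |
| reduced as in NPASA | fails | finitely many |
| $\min\{\theta,E(x_{k-1})\}$ | fails | finitely many |
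| $\min\{\theta,E(x_k)\}$ | holds | finitely many |

**Related work.** Tests with a fixed ratio were used for quadratic programming by Friedlander and Martínez [8] and Dostál [6]. Hager and Zhang [10, 11] decrease the threshold to obtain (F) at degenerate solutions; see also [17]. Their global convergence theorems assert only that the limit inferior of the stationarity measure is zero. Our positive results adapt arguments from [4, 5, 9, 11]. Comparing quantities with a power of an error estimate is a device from [7, 10], and taking a projected gradient step before every Newton phase is the design of [13].

Examples whose iterates circle a polygon go back to Powell [16]. For failures of Newton's method and related counterexamples, see [3, 12, 14]. Those examples treat one method at a time. Lower bounds for all pivot rules of the classical active set method are proved in [1], and concern iteration counts as the dimension grows. We know of no earlier lower bound for a class of branching rules. Our construction uses the resisting oracle idea of Nemirovski and Yudin [15]. Its strategy of waiting until the rule commits resembles the locking argument of Blum and Blum [2].

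**Outline.** Section 2 describes the steps and the class of rules. Section 3 proves the lower bound. Section 4 applies it to NPASA and shows that it is sharp. Section 5 concludes.

**Notations.** The gradient and Hessian of $f$ are $g$ and $H$. A subscript $k$ on $f,g,H,e,E$ denotes evaluation at $x_k$. The active set is $\mathcal A(x)$, the tangent cone is $\mathcal T(x)$, and $\mathcal P$ denotes Euclidean projection. The columns of $Z$ form an orthonormal basis for the null space of the active rows of $A$. We put $g^{\mathcal A}=Z^{\sf T}g$ and $H^{\mathcal A}=Z^{\sf T}HZ$. A statement holds *near* a set if it holds on a neighborhood of that set.

## 2. Algorithm structure

We work under the following assumption.

**Assumption 1.** The function $f$ belongs to $C^2(\mathbb R^n)$, and $\{x\in\Omega:f(x)\le f(x_1)\}$ is compact.

The stationarity measures of [9] are
$$e(x)=\|g^{\mathcal A}(x)\|,\qquad E(x)=\|\mathcal P_{\mathcal T(x)}(-g(x))\|.$$
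They satisfy $0\le e\le E$. The function $E$ is lower semicontinuous on $\Omega$ and vanishes exactly at stationary points [5].

The parameters are $\eta,\delta_1\in(0,1)$, $\delta_2\in[\delta_1,1)$, $\epsilon_H\ge0$ and $\epsilon_R,\alpha>0$. A *GP step* sets $x_{k+1}=\mathcal P_\Omega(x_k-s_kg_k)$, where $s_k$ is the largest of $1,\eta,\eta^2,\dots$ for which
$$f_{k+1}\le f_k+\delta_1g_k^{\sf T}(x_{k+1}-x_k).\tag{2.1}$$

An *NLCO step* sets $x_{k+1}=x_k+s_kd_k\in\Omega$ with $d_k=Zp_k$. If $\sigma_k$ is the smallest eigenvalue of $H_k^{\mathcal A}$, then
$$p_k=\begin{cases}q_k-\alpha g_k^{\mathcal A},&\sigma_k<-\epsilon_H,\\ -\big(H_k^{\mathcal A}+(|\sigma_k|+\epsilon_R)I\big)^{-1}g_k^{\mathcal A},&|\sigma_k|\le\epsilon_H,\\ -(H_k^{\mathcal A})^{-1}g_k^{\mathcal A},&\sigma_k>\epsilon_H.\end{cases}\tag{2.2}$$
Here $q_k$ is a direction of negative curvature with $\|q_k\|=|\sigma_k|$ and $q_k^{\sf T}g_k^{\mathcal A}\le0$. Let $\phi_k(s)=f(x_k+sd_k)$ and $\psi_k(s)=\phi_k'(0)+\frac s2\min\{\phi_k''(0),0\}$. The stepsize $s_k>0$ must satisfy
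$$\phi_k(s_k)\le\phi_k(0)+\delta_1s_k\psi_k(s_k),\tag{2.3a}$$
$$|\phi_k'(s_k)|\le\delta_2|\psi_k(s_k)|.\tag{2.3b}$$
We waive (2.3b) for a step that activates a new constraint, although our examples never need this waiver. If $d_k=0$, then $x_{k+1}=x_k$.

A *run* is an infinite sequence of feasible points produced by these steps, with $E_k>0$ for all $k$. We write $\rho_k=e_k/E_k$.

**Definition 2.1.** A *ratio rule* chooses the type of step $k$ as an arbitrary deterministic function of
$$k,\qquad\big(\mathcal A(x_j),e_j,E_j\big)_{j<k},\qquad\mathcal A(x_k),\qquad\rho_k.$$

NPASA with stopping tolerance zero uses a ratio rule, since its decisions depend only on $\rho_1,\dots,\rho_k$. We need just one feature of that rule. Every GP step after the first is triggered by an inequality $\rho_k\le\theta$, and is accompanied by a reduction $\theta\leftarrow\mu\theta$ with fixed $\mu\in(0,1)$.

The following standard estimate is proved in the Appendix.

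**Lemma 2.2.** *If a run contains infinitely many GP steps, then $\|x_{k+1}-x_k\|\to0$ and $E_{k+1}\to0$ as $k$ tends to infinity through these steps.*

## 3. A lower bound for ratio rules

Throughout this section we fix a ratio rule and assume $\delta_1\le1/2$.

We build $f$ while the method runs. Two of the variables follow a square spiral. At an odd corner of the spiral, each NLCO step lands on the minimizer of a local quadratic, and we then tilt $f$ slightly to create a new minimizer nearby. When the rule is about to allow two NLCO steps in a row, we try to use a different tilt that gives the rule the same data. The first step then reaches an even corner, where $E\ge1$. The second step leaves that corner before the rule learns the size of $E$.

### 3.1. Building blocks

Write $x=(z,w)$, where $z=(u_1,y_1,u_2,y_2,v,y_3)\in\mathbb R^6$ and $w\in\mathbb R^2$. A hat denotes a coordinate unit vector. Let $\Omega$ be the box in which $0\le y_1,y_2,y_3\le4$ and the other variables lie in $[-4,4]$. Only the bounds $y_j\ge0$ will be active, and we label them $1,2,3$. For a smooth function $h$, let $\|h\|_k$ be the largest absolute value of its derivatives of order at most $k$ on $[-k-4,k+4]^8$.

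**The quadratics.** For $0<\omega<\pi/8$ and $b\in\{1,2\}$, put
$$\kappa=\tan^2\omega,\qquad \nu_b=\cos\omega\,\hat u_b+\sin\omega\,\hat y_b,\qquad n_b=-\sin\omega\,\hat u_b+\cos\omega\,\hat y_b.$$
Let $B_\omega$ be the symmetric $6\times6$ matrix with eigenvalue $\kappa$ on the span of $\nu_1,\nu_2$ and eigenvalue $1$ on its orthogonal complement. Set $Q_\omega(z)=\frac12z^{\sf T}B_\omega z$. Since $\hat u_b=\cos\omega\,\nu_b-\sin\omega\,n_b$,
$$B_\omega\hat u_b=\tan\omega\,(\sin2\omega\,\hat u_b-\cos2\omega\,\hat y_b),\qquad(I-B_\omega)\hat u_b=(1-\kappa)\cos\omega\,\nu_b.\tag{3.1}$$

**The spiral.** Let $J$ be the counterclockwise rotation of the plane through $\pi/2$, and let $r_i=1+2^{-i}$. For $i\ge0$, define corners and sides by
$$c_i=(r_iJ^i+r_{i-1}J^{i-1})(1,0)^{\sf T},\qquad S_i=[c_i,c_{i+1}].$$
Write $c_{i+1}-c_i=\ell_it_i$ with $\ell_i>0$ and $\|t_i\|=1$. Consecutive sides are perpendicular. The product of the coordinates of $c_i$ exceeds $1$ for odd $i$ and is less than $-1$ for even $i$. Hence there is a smooth function $\Lambda(w)$ equal to $0$ near the odd corners and to $1$ near the even corners.

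Let $P_i=S_0\cup\dots\cup S_i$, which is empty for $i<0$, and let $T_i$ be the closure of $S_i\cup S_{i+1}\cup\cdots$. We have $\|w\|_\infty\ge r_{i-2}$ on $P_{i-2}$ and $\|w\|_\infty\le r_{i-1}$ on $T_i$. Choose a smooth $\chi_i:\mathbb R^2\to[0,1]$ equal to $0$ near $P_{i-2}$ and to $1$ near $T_i$. Define
$$\zeta_i=\chi_i(1-\chi_{i+2}),\qquad\tau_i(w)=t_i^{\sf T}(w-c_{i+1}),$$
$$\Psi_i=\tfrac12\zeta_i(\tau_i^2-\ell_i^2)-\tfrac12(1-\zeta_i)\chi_{i+1}\ell_i^2.$$
Since $\tau_i=-\ell_i$ on $S_{i-1}$ and $\tau_i=0$ on $S_{i+1}$,
$$\Psi_i=\begin{cases}0&\text{near }P_{i-2}\text{ and on }S_{i-1},\\ \frac12(\tau_i^2-\ell_i^2)&\text{near }S_i,\\ -\frac12\ell_i^2&\text{on }S_{i+1}\text{ and near }T_{i+2}.\end{cases}\tag{3.2}$$

**The angles.** For odd $i$ and $\|\bar z\|\le1$, consider
$$U_i(x)=\frac{\tan2\omega_i}{\ell_{i+1}}\Psi_{i+1}(w),\qquad V_i(x;\bar z)=\chi_{i+2}(w)\,(Q_{\omega_{i+2}}-Q_{\omega_i})(z-\bar z).$$
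If $0<\omega_{i+2}<\omega_i<\pi/8$, both functions have $\|\cdot\|_i$ norm at most $C_i\omega_i$, where $C_i$ depends only on $i$. We can therefore fix $\pi/8>\omega_1>\omega_3>\dots>0$ such that
$$\|U_i\|_i+\|V_i(\cdot\,;\bar z)\|_i\le2^{-i}\qquad\text{whenever }\|\bar z\|\le1.\tag{3.3}$$

### 3.2. Partial runs

Call a step from $x_j$ to $x_{j+1}\in\Omega$ *exact* in either of the following cases.

- *GP:* $x_{j+1}=x_j-g_j\ne x_j$ and $f_{j+1}\le f_j-\frac12\|g_j\|^2$.
- *NLCO:* $H_j$ is positive semidefinite, $g_j^{\mathcal A}$ is an eigenvector of $H_j^{\mathcal A}$ with eigenvalue $\lambda>0$, $x_{j+1}=x_j-\lambda^{-1}Zg_j^{\mathcal A}$, and $f$ is quadratic on the segment $[x_j,x_{j+1}]$.

**Lemma 3.1.** *An exact step is a valid step of its type for every choice of the parameters with $\delta_1\le1/2$.*

*Proof.* In the GP case, (2.1) accepts $s=1$. In the NLCO case, $\sigma_j\ge0$, so (2.2) makes $d_j$ a positive multiple of $-Zg_j^{\mathcal A}$. Along the step, $\phi_j$ is a strictly convex parabola whose vertex corresponds to $x_{j+1}$. Thus $\phi_j'(s_j)=0$ and $\phi_j(s_j)-\phi_j(0)=\frac12s_j\phi_j'(0)$, which give (2.3). ∎

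A *partial run* consists of a smooth $f$ and points $x_1,\dots,x_k$ joined by exact steps of the types chosen by the rule. We modify $f$ only when $k=1$ or the last step is an NLCO step. At such a time, call a smooth function *harmless* if it vanishes near $x_1,\dots,x_{k-1}$ and on all NLCO segments so far. Adding a harmless function preserves the partial run, although it may change $g_k$.

A partial run *rests at corner $i$*, where $i$ is odd, if $x_k=(z_k,c_i)$, $\mathcal A(x_k)=\{1,2,3\}$, and the following hold.

**(R1)** For some $a>0$, near $\{z_k\}\times T_i$,
$$f(x)=\text{const}+Q_{\omega_i}(z-z_k)-\Lambda(w)y_3+a\Psi_{i-1}(w).$$

**(R2)** The run has stayed in the slice $w=c_i$ since first reaching it. If $i=1$, it started there. If $i>1$, it entered by one NLCO step along $S_{i-1}$ with $z$ fixed, and before that step $w$ stayed in $P_{i-2}$.

**(R3)** Either $x_k$ is the first iterate in the slice, or the last step was an NLCO step that changed only one of the pairs $(u_1,y_1)$ and $(u_2,y_2)$.

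In the first case of (R3), let $b=1$. In the second, let $b$ be the index of the unchanged pair.

The next lemma gives three continuations that look alike to the rule. Each extends the partial run whenever the rule chooses the indicated steps.

**Lemma 3.2.** *Suppose that a partial run rests at corner $i$, with $\|z_k\|\le1$. Put $\omega=\omega_i$ and $\gamma=(1-\kappa)\sin\omega$. For every sufficiently small $\varepsilon>0$ there are harmless functions $h_1,h_2,h_3$ with $\|h_j\|_k=O(\varepsilon)$ such that adding any one of them gives*
$$E_k=\varepsilon,\qquad\rho_k=\sin2\omega.\tag{3.4}$$
*Moreover:*

1. *With $h_1$, any number of exact GP steps followed by an exact NLCO step leads to $\bar x=(z_k-\varepsilon\cot\omega\,\hat u_b,\ c_i)$, where the run again rests at corner $i$. An infinite sequence of GP steps converges to $\bar x$.*
2. *With $h_2$, an exact NLCO step leads to $(z_k,c_{i+1})$.*
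3. *With $h_3$, an exact GP step followed by an exact NLCO step leads to $(z_k,c_{i+1})$.*

*With either $h_1$ or $h_3$, an initial GP step gives*
$$\mathcal A(x_{k+1})=\{1,2,3\}\setminus\{b\},\qquad e_{k+1}=E_{k+1}=\gamma\varepsilon.\tag{3.5}$$
*All these steps keep $z$ within $O(\varepsilon)$ of $z_k$.*

*Proof.* Consider the earlier iterates in the slice, together with the NLCO segments in the slice that do not end at $x_k$. They form a compact set on which $f>f_k$. Choose a smooth $\beta(z)$ equal to $1$ near $z_k$ and to $0$ near the $z$-components of this set.

By (R2), a product $\beta h$ is harmless if $h$ vanishes for $w$ near $P_{i-2}$ and on the segment ending at $x_k$. On that segment, $u_b$ and $v$ are constant, $y_b=y_3=0$, and $\Psi_i=0$. It follows that each of the three functions below is harmless.

Fix a neighborhood of $\{z_k\}\times T_i$ on which (R1) holds and $\beta=\chi_i=1$. It does not depend on $\varepsilon$, so it contains all the steps below when $\varepsilon$ is small. Note that $\Lambda=0$ near $c_i$, that $\Psi_{i-1}=\frac12\tau_{i-1}^2+\text{const}$ there, and that $\Psi_{i-1}$ is constant on $S_i$.

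**Case 1.** Take
$$h_1=\varepsilon\beta(z)\chi_i(w)\,(\sin2\omega\,\hat u_b-\cos2\omega\,\hat y_b)^{\sf T}(z-z_k).$$
By (3.1), adding $h_1$ replaces $z_k$ in (R1) by $\bar z=z_k-\varepsilon\cot\omega\,\hat u_b$, up to a constant. The gradient at $x_k$ becomes $\varepsilon(\sin2\omega\,\hat u_b-\cos2\omega\,\hat y_b)$, which gives (3.4). The reduced gradient is parallel to $\hat u_b$, an eigenvector of the reduced Hessian with positive eigenvalue. So an exact NLCO step leads to $\bar x$.

After $j\ge1$ GP steps of unit stepsize, (3.1) gives
$$z-\bar z=\varepsilon\cot\omega\cos\omega\,(1-\kappa)^j\nu_b.$$
These points are feasible with $y_b>0$, and the steps are exact because $\|B_\omega\|=1$. The gradient is $\kappa(z-\bar z)$. For $j=1$ this gives (3.5), and for every $j$ an exact NLCO step leads to $\bar x$. Conditions (R1)–(R3) hold there.

**Case 2.** Take
$$h_2=\varepsilon\beta(z)\Big[\frac{\sin2\omega}{\ell_i}\Psi_i(w)-\cos2\omega\,\chi_i(w)\big(1-\chi_{i+1}(w)\big)y_3\Big].$$
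The gradient at $x_k$ becomes $-\varepsilon(\sin2\omega\,t_i+\cos2\omega\,\hat y_3)$, which gives (3.4). The Hessian is positive definite, and $t_i$ is an eigenvector with eigenvalue $\varepsilon\sin2\omega/\ell_i$. By (3.2), the new function is quadratic on $\{z_k\}\times S_i$. Hence the exact NLCO step has length $\ell_i$ and ends at $(z_k,c_{i+1})$.

**Case 3.** For small $\varphi,\lambda>0$, let $M$ be the symmetric $2\times2$ matrix with eigenvalue $1$ on $(\cos\varphi,\sin\varphi)$ and eigenvalue $\lambda$ on $(-\sin\varphi,\cos\varphi)$. Its entries are
$$M_{11}=1-(1-\lambda)\sin^2\varphi,\qquad M_{12}=(1-\lambda)\sin\varphi\cos\varphi,\qquad M_{22}=\sin^2\varphi+\lambda\cos^2\varphi.$$
We choose $\varphi$ and $\lambda$ so that
$$\ell_i^2(\sin^2\varphi+\lambda^2\cos^2\varphi)=\varepsilon^2,\qquad\ell_i\lambda(1-\lambda)\cos\varphi=\gamma\varepsilon.\tag{3.6}$$
To see that this is possible, substitute $\varphi=\varepsilon\tilde\varphi/\ell_i$ and $\lambda=\varepsilon\tilde\lambda/\ell_i$, and divide the equations by $\varepsilon^2$ and $\varepsilon$. At $\varepsilon=0$ they read $\tilde\varphi^2+\tilde\lambda^2=1$ and $\tilde\lambda=\gamma$. The solution $(\sqrt{1-\gamma^2},\gamma)$ is nonsingular, so the implicit function theorem applies.

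As $\varepsilon\to0$, we have $\ell_iM_{12}/\varepsilon\to\sqrt{1-\gamma^2}\ge\cos\omega$. Since $0<\cos2\omega<\cos^2\omega$, the number
$$c=\frac{\varepsilon\cos2\omega}{\ell_iM_{12}\cos\omega}$$
lies in $(0,1)$ for small $\varepsilon$. Put $\bar n=c\,n_b+\sqrt{1-c^2}\,\hat v$ and $\xi=\bar n^{\sf T}(z-z_k)$. The unit vector $\bar n$ satisfies $B_\omega\bar n=\bar n$. Take
$$h_3=\beta(z)\Big[\zeta_i(w)\Big(\tfrac12(M_{11}-1)\xi^2+M_{12}\xi\tau_i\Big)+M_{22}\Psi_i(w)\Big].$$
Its coefficients are $O(\varepsilon)$.

On the plane of points $(z_k+\xi\bar n,\ c_{i+1}+\tau t_i)$, for small $|\xi|$ and $-\ell_i\le\tau\le0$, the new function equals
$$\text{const}+\tfrac12(\xi,\tau)M(\xi,\tau)^{\sf T}.$$
Near $x_k$, the Hessian is positive definite and leaves the span of $\bar n,t_i$ invariant. The gradient at nearby points of the plane lies in that span.

The point $x_k$ has coordinates $(0,-\ell_i)$, so $g_k=-\ell_i(M_{12}\bar n+M_{22}t_i)$. By (3.6), $\|g_k\|=\varepsilon$. By the choice of $c$, its $y_b$-component is $-\varepsilon\cos2\omega$, and its other two $y$-components vanish. This gives (3.4).

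Since $\|M\|=1$, an exact GP step leads to
$$(\xi,\tau)=-\ell_i(1-\lambda)\cos\varphi\,(-\sin\varphi,\cos\varphi).$$
This point is at distance $\varepsilon$ from $x_k$ and has $y_b>0$. Its coordinate vector is an eigenvector of $M$ with eigenvalue $\lambda$. The second equation of (3.6) therefore gives (3.5), and an exact NLCO step leads to $(\xi,\tau)=(0,0)$. ∎

We next carry the run past the even corner.

**Lemma 3.3.** *After continuation 2 or 3 with $\varepsilon$ sufficiently small, $U_i$ is harmless. Once it is added, the current point $(z_k,c_{i+1})$ satisfies*
$$\mathcal A=\{1,2,3\},\qquad\rho=\sin2\omega_i,\qquad\partial f/\partial y_3=-1,\tag{3.7}$$
*and an exact NLCO step leads to $(z_k,c_{i+2})$. After this step, $V_i(\cdot\,;z_k)$ is harmless, and adding it makes the run rest at corner $i+2$.*

*Proof.* The function $\Psi_{i+1}$ vanishes near $P_{i-1}$ and on $S_i$. Every NLCO segment so far has $w\in P_i$. Every earlier iterate has $w$ in $P_{i-1}$ or within $\varepsilon$ of $c_i$. Thus $U_i$ is harmless.

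Near $(z_k,c_{i+1})$ we have $\Lambda=\zeta_i=\chi_{i+1}=1$, and $\Psi_{i-1}$ is constant. So, before $U_i$ is added, $f+y_3$ is a constant plus a positive definite quadratic form in $(z-z_k,\tau_i)$. After it is added, the gradient is
$$-(\tan2\omega_i\,t_{i+1}+\hat y_3),$$
which gives (3.7). The Hessian is positive definite, and $t_{i+1}$ is an eigenvector with eigenvalue $\tan2\omega_i/\ell_{i+1}$. On $\{z_k\}\times S_{i+1}$, the term $U_i$ is quadratic and all other terms are constant. Hence the exact NLCO step ends at $(z_k,c_{i+2})$.

The function $V_i(\cdot\,;z_k)$ vanishes for $w$ near $P_i$ and for $z=z_k$, so it is harmless. Near $\{z_k\}\times T_{i+2}$, the functions $h_2$, $h_3$ and $\Psi_{i-1}$ are constant, and $\chi_{i+2}=1$. Adding $V_i$ therefore gives (R1) with $a=\tan2\omega_i/\ell_{i+1}$. Conditions (R2) and (R3) are immediate. ∎

### 3.3. The lower bound

We can now prove the main result.

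**Theorem 3.4.** *Let $\delta_1\le1/2$, and let the other parameters be arbitrary. For every ratio rule there are a function $f\in C^\infty(\mathbb R^8)$ and a run of the rule on the box $\Omega$ such that one of the following holds:*

*(i) the run has a nonstationary limit point;*

*(ii) the run converges to a regular point, and*
$$\liminf_{k\to\infty}\frac{|\{j\le k:\text{step }j\text{ is a GP step}\}|}{k}\ge\frac12.$$

*In both cases, every $H_k$ is positive definite and every GP step has $s_k=1$. Every NLCO step ends at the Newton point $x_k-Z(H_k^{\mathcal A})^{-1}g_k^{\mathcal A}$, and $f$ is quadratic along it.*

*Proof.* Start with $x_1=(0,c_1)$ and $f=Q_{\omega_1}(z)-\Lambda(w)y_3+\Psi_0(w)$. This partial run rests at corner $1$.

Suppose that the run rests at corner $i$ with current point $x_k$. Fix $\varepsilon\le2^{-k}$ so small that Lemmas 3.2 and 3.3 apply, all three functions satisfy $\|h_j\|_k\le2^{-k}$, and $z$ stays within $2^{-k}$ of $z_k$. The last requirement keeps $\|z\|\le1$ throughout the construction.

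Write G and N for the two types of step. We determine in advance what the rule would choose if it received the following data:

- (3.4) at $x_k$;
- (3.5) after an initial G;
- active set $\{1,2,3\}$ and ratio $\sin2\omega_i$ after the first N.

The choice after that N is determined by these data, because the rule cannot use the current value of $E$.

If the choices begin with NN, add $h_2$. If they begin with GNN, add $h_3$. In either case, (3.4), (3.5) and (3.7) show that the rule receives exactly the predicted data. It therefore makes the predicted choices, and Lemma 3.3 brings the run to rest at corner $i+2$.

In all other cases, add $h_1$. Either the rule takes GP steps forever, or the run rests again at corner $i$. In the latter event, the active set and ratio at the new point are the predicted ones, whichever function is added next.

Let $f$ be the sum of all terms produced in this way. By (3.3) and the bounds on $h_j$, the sum converges with all derivatives on compact sets. Later terms change neither the derivatives at earlier iterates nor the values on earlier NLCO segments. Hence we obtain a run for $f$ consisting of exact steps.

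**Case 1.** *The run passes infinitely many even corners.* By (3.7), infinitely many iterates have $y_3=0$ and $\partial f/\partial y_3=-1$. Any limit point of these iterates has the same two properties and is nonstationary. This is (i).

**Case 2.** *The run eventually remains at a corner $i$.* From then on only $h_1$ is used. The iterates converge to a point $x^*$, and $g(x^*)=0$. The Hessian at these iterates, and hence at $x^*$, is block diagonal with blocks $B_{\omega_i}$ and $a\,t_{i-1}t_{i-1}^{\sf T}$.

Add to $f$ the function $\chi_i(w)\big(t_i^{\sf T}(w-c_i)\big)^2$. It vanishes on every NLCO segment and near every iterate outside the slice. In the slice it only adds curvature in the direction $t_i$. The steps therefore remain exact and the rule receives the same data. Now $H(x^*)$ is positive definite, so $x^*$ is regular.

The steps following a late N never begin with NN or GNN. Thus every late maximal block of N's has length at most two, and a block of length two is preceded by at least two G's. Each such block is no longer than the block of G's before it. This proves (ii).

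It remains to make every $H_k$ positive definite. This can fail only at iterates from which a step of continuation 1 starts, where the null direction is the corresponding $t_i$. Since $f$ decreases strictly from iterate to iterate and along NLCO segments, a small ball around such an iterate contains no other iterate and meets only the adjacent NLCO segments. On these segments $t_i^{\sf T}(w-c_i)=0$. Add $\big(t_i^{\sf T}(w-c_i)\big)^2$ times a nonnegative bump that is supported in the ball and positive at its center. Take the bumps small enough that their sum is smooth. The run and its conclusion are unchanged, and every $H_k$ is now positive definite. The remaining assertions follow from exactness. ∎

**Remark 3.5.** If $\epsilon_H=0$, all NLCO steps in Theorem 3.4 have $s_k=1$. If $\epsilon_H>0$, then $s_k$ is the first zero of $\phi_k'$ and may exceed one, as (2.3) permits. The reduced gradient at each NLCO step is an eigenvector, so conjugate gradients solve the Newton system in one iteration. The theorem therefore also holds, with unit steps, for the conjugate gradient variant in [9].

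## 4. Convergence analysis

We now decide which alternative applies to NPASA and show that Theorem 3.4 is sharp. At a regular point $x^*$ there is $\sigma_H>0$ such that $d^{\sf T}H(x^*)d\ge\sigma_H\|d\|^2$ whenever $(Ad)_j=0$ for all constraints $j$ with positive multiplier.

The following lemma is a version of [9, Theorem 4.1] that does not depend on the branching rule. Its proof uses the exposed face of Burke and Moré [4].

**Lemma 4.1.** *If a run converges to a regular point $x^*$ and contains infinitely many GP steps, then $E_k\to0$ and $\liminf_k\rho_k>0$.*

*Proof.* Put $g^*=g(x^*)$, and let $F$ be the face of $\Omega$ on which $x\mapsto g^{*\sf T}x$ is minimized. Then $x^*\in F$. The function $E^*(x)=\|\mathcal P_{\mathcal T(x)}(-g^*)\|$ takes finitely many values and vanishes exactly on $F$. Near $x^*$,
$$|E(x)-E^*(x)|\le L\|x-x^*\|,$$
where $L$ is a local Lipschitz constant for $g$.

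By Lemma 2.2, every late GP step ends in $F$. An NLCO step frees no constraint and cannot leave $F$. Hence, for all large $k$, we have $x_k\in F$ and $E_k\le L\|x_k-x^*\|$.

Let $d=x_k-x^*$ with $k$ large. Since $g^{*\sf T}d=0$, we have $(Ad)_j=0$ for each constraint with positive multiplier. Since $\mathcal A(x_k)\subset\mathcal A(x^*)$, the same holds for $j\in\mathcal A(x_k)$. Consequently,
$$e_k\|d\|\ge g_k^{\sf T}d=(g_k-g^*)^{\sf T}d\ge\tfrac12\sigma_H\|d\|^2.$$
Thus $\rho_k\ge\sigma_H/(2L)$. ∎

**Corollary 4.2.** *Let $\delta_1\le1/2$, and let all other parameters, including $\theta,\mu\in(0,1)$, be arbitrary. NPASA with stopping tolerance zero satisfies (F), but it has a run with a nonstationary limit point for some $C^\infty$ objective on a box in $\mathbb R^8$. The same is true of the rule that starts with GP and thereafter takes a GP step exactly when*
$$e_k\le\min\{\theta,E_{k-1}\}\,E_k.\tag{4.1}$$

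*Proof.* Suppose that a run converges to a regular point and contains infinitely many GP steps. For NPASA, the threshold then tends to zero. For (4.1), it tends to zero because $E_k\to0$. In both cases $\rho_k\to0$ along the GP steps, contrary to Lemma 4.1. Thus (F) holds, and alternative (ii) of Theorem 3.4 is impossible. Both rules are ratio rules, so alternative (i) holds. ∎

**Remark 4.3.** Corollary 4.2 contradicts the second assertion of [9, Theorem 3.3]. The proof there bounds $E$ at an arbitrary limit point by the limit inferior of the entire sequence $E_k$. Lower semicontinuity gives such a bound only along a subsequence converging to that point. Our examples are consistent with the first assertion, that $\liminf_kE_k=0$.

The next theorem shows that the constant $1/2$ cannot be increased and that the delay in (4.1) is essential.

**Theorem 4.4.** *Let Assumption 1 hold.*

*(i) The ratio rule that alternates GP and NLCO steps satisfies (S).*

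*(ii) If $\epsilon_H>0$ and $\theta\in(0,1)$, then both (S) and (F) hold for the rule that takes a GP step exactly when*
$$e_k\le\min\{\theta,E_k\}\,E_k.\tag{4.2}$$

*Proof.* (i) Every iterate after the first begins or ends a GP step. By Lemma 2.2, every limit point is therefore a limit of iterates along which $E$ tends to zero. Lower semicontinuity shows that it is stationary.

(ii) Property (F) follows from Lemma 4.1 as in Corollary 4.2. To prove (S), note that $g$ and $H$ are bounded on the level set. Since $\epsilon_H>0$, each of the three formulas in (2.2) gives
$$\|d_k\|\le C_1,\qquad g_k^{\sf T}d_k\le-C_2e_k^2,\tag{4.3}$$
with positive constants independent of $k$; compare [9, Lemma 3.1].

Suppose that $x_k\to\bar x$ along a subsequence $K$, where $\bar x$ is nonstationary. Then $E$ is bounded below by a positive constant near $\bar x$. By Lemma 2.2, only finitely many steps in $K$ are GP steps. Hence (4.2) fails for large $k\in K$, and $e_k$ is bounded away from zero there.

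By (4.3), $|\phi_k'(0)|$ is also bounded away from zero. Since $f_k-f_{k+1}\to0$, (2.3a) forces $s_k\to0$ along $K$. Thus $x_{k+1}\to\bar x$, and both $\phi_k'(s_k)-\phi_k'(0)$ and $\psi_k(s_k)-\phi_k'(0)$ tend to zero. Because $\delta_2<1$, (2.3b) fails for large $k\in K$. These steps must therefore activate a new constraint.

The same argument now applies to the subsequences $K+1,\dots,K+m$. We obtain $m+1$ consecutive NLCO steps that each enlarge the active set, which is impossible. ∎

The proof of (S) applies unchanged to a constant threshold $\theta\in(0,1)$. For that rule, with $\epsilon_H>0$ and $\delta_1\le1/2$, Theorem 3.4 must give alternative (ii). So both alternatives occur.

## 5. Conclusions

For $\delta_1\le1/2$ and smooth objectives, no deterministic ratio rule guarantees both stationary limit points and finitely many gradient projection steps at regular solutions. Among the ratio rules that guarantee stationarity, the smallest worst-case asymptotic fraction of gradient projection steps is exactly one half. NPASA keeps the second guarantee and loses the first. Replacing its test by (4.2) restores both when $\epsilon_H>0$.

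The examples are $C^\infty$, and we make no claim for convex or analytic objectives. The lower bound does not cover randomized rules, or rules that inspect further data such as Hessians, step lengths or the undecided index sets of [10, 11].

## Appendix

### Proof of Lemma 2.2

Let $L$ be a Lipschitz constant for $g$ on a bounded convex set containing the level set and all GP trial points. For $\Delta=\mathcal P_\Omega(x_k-sg_k)-x_k$, the projection inequality gives $g_k^{\sf T}\Delta\le-\|\Delta\|^2/s$. Hence (2.1) holds whenever $s\le2(1-\delta_1)/L$, and the accepted stepsizes are bounded below by some $\underline s>0$.

For an accepted step, $f_k-f_{k+1}\ge\delta_1\|\Delta\|^2$. The values $f_k$ are nonincreasing and bounded below, so $\Delta\to0$.

The vector $-\Delta/s_k-g_k$ belongs to the normal cone of $\Omega$ at $x_{k+1}$, and $E_{k+1}$ is the distance from $-g_{k+1}$ to that cone. Therefore $E_{k+1}\le(L+1/\underline s)\|\Delta\|\to0$. ∎

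## References

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

[2] L. Blum and M. Blum, *Toward a mathematical theory of inductive inference*, Inform. and Control, 28 (1975).

[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

[4] J. V. Burke and J. J. Moré, *Exposing constraints*, SIAM J. Optim., 4 (1994).

[5] P. H. Calamai and J. J. Moré, *Projected gradient methods for linearly constrained problems*, Math. Program., 39 (1987).

[6] Z. Dostál, *Box constrained quadratic programming with proportioning and projections*, SIAM J. Optim., 7 (1997).

[7] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998).

[8] A. Friedlander and J. M. Martínez, *On the maximization of a concave quadratic function with box constraints*, SIAM J. Optim., 4 (1994).

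[9] W. W. Hager and D. A. Tarzanagh, *A Newton-type active set method for nonlinear optimization with polyhedral constraints*, arXiv:2011.01201.

[10] W. W. Hager and H. Zhang, *A new active set algorithm for box constrained optimization*, SIAM J. Optim., 17 (2006).

[11] W. W. Hager and H. Zhang, *An active set algorithm for nonlinear optimization with polyhedral constraints*, Sci. China Math., 59 (2016).

[12] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program., 158 (2016).

[13] C.-J. Lin and J. J. Moré, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optim., 9 (1999).

[14] W. F. Mascarenhas, *On the divergence of line search methods*, Comput. Appl. Math., 26 (2007).

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

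[16] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Program., 4 (1973).

[17] C. Zhang and X. Chen, *A smoothing active set method for linearly constrained non-Lipschitz nonconvex optimization*, SIAM J. Optim., 30 (2020).
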